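\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\Id{\mathrm{Id}}
\def\poly{\mathrm{poly}}
\def\tx{\tilde x}

\begin{document}
\title{On undoing unknown conditioning for a class of non-normal elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-dimensional elliptical vector is observed only on an event whose conditional probability is an unknown Borel function of $r$ unknown linear combinations of its margins. We prove that, for $n\ge 3r+4$, the unconditional mean and correlation matrix can be estimated to accuracy $\varepsilon$ with sample size and running time polynomial in $n$, $1/\varepsilon$ and the inverse probability of the event. The density generator may be unknown too, provided that its score is monotone and obeys polynomial non-concentration and moment bounds. This covers normal variance mixtures whose log-scale has a bounded density, under mild moment conditions. For Student vectors with more than four degrees of freedom and $n\ge 2r+3$, all parameters are explicit functions of the first four conditional moments. The main result fails for normal vectors and for finite normal variance mixtures. Under a standard lattice assumption, it also fails without monotonicity.
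\end{abstract}

\section{Introduction}

Let $X$ be an elliptical random vector in $\bR^n$ with finite covariance matrix, and let the \emph{benchmark} $Y$ be a linear combination of its margins. Jaworski and Pitera \cite{JP} proved that, for an event $B$ determined by $Y$,
\begin{equation}\label{eq:JP}
\Var[X|B]=k(B)\Var[X]+\big(\Var[Y|B]-k(B)\Var[Y]\big)\beta\beta^T .
\end{equation}
Here $\beta$ collects the regression coefficients of $X$ on $Y$, and the scalar $k(B)$ is their \emph{$K$-invariant}.

In applications one usually has to read \eqref{eq:JP} in the other direction. The data come from crisis periods, surviving funds or admitted candidates, and the question is what the correlations were before the conditioning. The classical corrections for selection \cite{Lawley} and for spurious contagion \cite{FR} need to know the benchmark and its variance outside the selected sample.

In this paper we show that for a wide class of elliptical vectors one needs neither. The event $B$ may depend in an arbitrary measurable way on as many as $(n-4)/3$ benchmarks. The benchmarks, the event and the generator are all unknown, and only observations from $B$ are available. Nevertheless, the mean of $X$ and its covariance matrix up to scale can be estimated in polynomial time. We need a lower bound on $\bP[B]$ and conditions (G1)--(G3) below on the generator, which hold for Student vectors with finite variance and for Laplace vectors, but not for normal ones.

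The method starts from the observation that $k(B)$ in \eqref{eq:JP} multiplies a matrix of full rank, while everything that depends on the benchmark has low rank. Suitably weighted conditional covariance matrices have the same structure. Their $K$-invariants can therefore be read off as middle eigenvalues, without locating the benchmarks. Taken together, these eigenvalues are integrals against a conditioned elliptical measure in dimension $n+2$. The conditioning does not involve the two added coordinates, so we may integrate by parts in them.

Let us compare this with earlier work. Conditioned elliptical laws are studied as selection distributions in \cite{ABG}. For a normal vector and a \emph{known} set, polynomial-time estimation is due to Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ}. They also show that with an arbitrary unknown set no sample size is sufficient. For unknown sets of bounded Gaussian surface area there are algorithms with running time $n^{\poly(1/\varepsilon)}$ \cite{KTZ,LMZ}, and \cite{LMZ} extends them to certain log-concave exponential families. Polynomial time has been achieved for special sets, such as half-spaces and boxes \cite{LMZ,LSSW}; see also \cite{LowDeg}. Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ} proved that in the normal case statistical query algorithms need complexity $n^{\poly(1/\varepsilon)}$, already for simple sets determined by two benchmarks. We are not aware of an earlier polynomial bound for an unknown and arbitrary function of a growing number of unknown benchmarks.

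Several ideas that we use are known. When the selection variables are given, the conditional law of the other variables is unaffected by selection and can identify the parameters \cite{TLR}. Related ideas are identification through heteroskedasticity \cite{Rigobon} and truncated regression with an unknown error law \cite{HP}. Our estimator combines score matching \cite{Hyv}, the Isotron algorithm \cite{KS} in its Lipschitz form \cite{KKKS}, and spectral soft thresholding \cite{CCS}. What is new is the way to evaluate the required integrals when no direction free of selection is known, and the proof that the iteration remains in the region where this is possible.

The paper has the following structure. Section~\ref{sec:prel} fixes the model and the class of generators. Section~\ref{sec:K} extends the $K$-invariant to a functional and shows that it is observable. Section~\ref{sec:main} contains the main result, Theorem~\ref{T:main}. Section~\ref{sec:t} gives the explicit formulas for Student vectors, and Section~\ref{sec:normal} shows what goes wrong without our assumptions.

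\section{Preliminaries}\label{sec:prel}

We assume that $X$ has density
\[
(\det\Sigma)^{-1/2}g(Q(x)),\qquad Q(x)=(x-\mu)^T\Sigma^{-1}(x-\mu),
\]
where the generator $g$ is positive and continuously differentiable on $(0,\infty)$. We put $R^2=Q(X)$ and normalise so that $\bE[R^2]=n$, that is, $\Sigma=\Var[X]$. The vector $X_0=\Sigma^{-1/2}(X-\mu)$ is spherical. The \emph{score} of the generator is
\[
h=-2g'/g .
\]
Normal vectors are those with $h\equiv1$.

We call $B$ an \emph{$r$-benchmark event} if $\bP[B]>0$ and
\[
\bP[B\,|\,X]=w(aX)
\]
for some $r\times n$ matrix $a$ and some Borel function $w\colon\bR^r\to[0,1]$. Indicator functions $w$ give the events $\{aX\in B_1\}$. We write $\bE_B$ and $\Var_B$ for conditional moments, and set
\[
m=\bE_B[X],\qquad C=\Var_B[X],\qquad \xi=C^{-1/2}(X-m).
\]
The orthogonal projection of $x$ onto a subspace $U$ is denoted by $x_U$. For a matrix, $\|\cdot\|$ is the operator norm and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. Running time counts operations on real numbers, with spectral decomposition treated as a polynomial-time primitive.

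\begin{definition}
For $L,p\ge1$ we write $g\in\mathcal G(L,p)$ if
\begin{itemize}
\item[(G1)] $h$ is monotone;
\item[(G2)] $\bP[h(R^2)\in I]\le L|I|^{1/p}$ for every interval $I$;
\item[(G3)] $\bE\big[R^{2+1/p}+R|h(R^2)|+R^2|h(R^2)|^{1+1/p}\big]\le L$.
\end{itemize}
\end{definition}

Condition (G1) says that $g$ is log-convex or log-concave. Condition (G2) is a quantitative form of non-normality. Note that (G3) gives $\bE[R^2|h(R^2)|]\le n+L$.

\begin{proposition}\label{P:mix}
Let $n\ge2$ and $X=\mu+\sigma\Sigma^{1/2}Z$, where $Z$ is standard normal and $\sigma>0$ is independent of $Z$, with $\bE[\sigma^2]=1$. Suppose that $\log\sigma$ has a density bounded by $D$, and that $\bE[\sigma^{2+1/p}+\sigma^{-1}]\le D$ for some $p\ge3$. Then $g\in\mathcal G(L,p)$ with $L=O(n^2D)$.
\end{proposition}

\begin{proof}
With $S=\sigma^{-2}$ we have $g(t)=(2\pi)^{-n/2}\bE[S^{n/2}e^{-St/2}]$. Hence
\[
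h(t)=\bE[S\,|\,R^2=t],\qquad h'(t)=-\tfrac12\Var[S\,|\,R^2=t],
\]
which gives (G1). By Jensen's inequality, the expectation in (G3) is at most
$\bE[(\sigma|Z|)^{2+1/p}+\sigma^{-1}|Z|+\sigma^{-2/p}|Z|^2]=O(n^2D)$.

Let $f$ be the density of $R^2$. The joint density of $(R^2,S)$ at $(t,s)$ is the density of $\log S$ at $\log s$ times the $\chi^2_n$ density at $st$, so it is at most $D$. A variable with density bounded by $c$ has variance at least $1/(12c^2)$. Thus $|h'|\ge f^2/(24D^2)$. On the interval $J=h^{-1}(I)$ we get $\int_Jf^2\le24D^2|I|$, and so
\[
\bP[R^2\in J]\le n/u+(24D^2u|I|)^{1/2}\qquad\text{for every }u>0 .
\]
The choice $u=|I|^{-1/3}$ gives (G2).
\end{proof}

\section{$K$-functional}\label{sec:K}

We first describe the law of the standardised observations.

\begin{definition}\label{D:aligned}
A probability law on $\bR^n$ is \emph{aligned} if, for some orthogonal decomposition $\bR^n=V\oplus W$ with $\dim V=r$, its density is
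\[
\alpha_0^{-1}w_0(x_V)\,|\det T|\,g(q(x)),\qquad\text{where}\quad q(x)=|Tx+m_0|^2=q(x_V)+k|x_W|^2 .
\]
Here $T$ is invertible, $m_0\in\bR^n$, $\alpha_0,k>0$, and $w_0$ is Borel with values in $[0,1]$.
\end{definition}

\begin{proposition}\label{P:aligned}
For an $r$-benchmark event $B$, the law of $\xi$ given $B$ is aligned, with $\alpha_0=\bP[B]$ and $T\xi+m_0=X_0$. In particular $m_0=\bE_B[X_0]$ and $TT^T=\Var_B[X_0]$.
\end{proposition}

\begin{proof}
The variable $w(aX)$ depends only on the projection of $X_0$ onto some $r$-dimensional subspace $V_0$. The law of $X_0$ given $B$ is therefore invariant under the orthogonal group of $V_0^\perp$. It follows that $m_0=\bE_B[X_0]$ lies in $V_0$, and that $C_0=\Var_B[X_0]$ preserves $V_0$ and acts on $V_0^\perp$ as a scalar $k$. Now $\xi=OC_0^{-1/2}(X_0-m_0)$, where $O=C^{-1/2}\Sigma^{1/2}C_0^{1/2}$ is orthogonal. Take $V=OV_0$ and $T=C_0^{1/2}O^T$.
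\end{proof}

This is the symmetry argument behind \eqref{eq:JP}, and $k$ is the $K$-invariant. For the rest of the section, $\xi$ denotes any vector with an aligned law. We add two coordinates and write $\tx=(x,x')\in\bR^n\times\bR^2$, identifying $x$ with $(x,0)$.

\begin{definition}\label{D:K}
Put $t(\tx)=q(x)+k|x'|^2$ and $H=k\,h(t)$. The \emph{$K$-functional} of the aligned law is
\[
K[F]=\frac{|\det T|}{2\pi\alpha_0}\int_{\bR^{n+2}}F(\tx)\,w_0(x_V)\,g(t(\tx))\,d\tx .
\]
The corresponding measure is also denoted by $K$.
\end{definition}

Integrating out $x'$ replaces $g$ by a multiple of its tail integral. Thus $K$ is a multivariate form of the tail density used in \cite{LV} and \cite[Proposition 3.2]{JP}. Its definition involves all the unknowns of the problem, but the right-hand sides of the next two formulas involve none of them.

\begin{proposition}\label{P:K}
Let $U\subset\bR^n$ be a subspace with $\dim U\le n-2r-1$, and let $F(\tx)=F_0(|\tx|^2,x_U)$ be a Borel function.
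\begin{enumerate}
\item If $\bE[|F(\xi)||\xi|^2]<\infty$, then
\begin{equation}\label{eq:eig}
K[F]=\lambda_{r+1}\Big(\bE\big[F(\xi)\,\xi_{U^\perp}\xi_{U^\perp}^T\big]\Big),
\end{equation}
where the matrix is regarded as an operator on $U^\perp$.
\item Assume (G3). If $F$ is bounded with bounded support, and $F_0$ is uniformly Lipschitz in its first variable, then
\begin{equation}\label{eq:score}
K[HF]=\bE[F(\xi)]+2K[\partial_1F_0],
\end{equation}
and the last term is given by \eqref{eq:eig}.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a unit vector $v\in W\cap U^\perp$ and write $x=x^\circ+yv$ with $x^\circ\perp v$. For fixed $x^\circ$, the integrand in Definition~\ref{D:K} depends on $(y,x')\in\bR^3$ only through $y^2+|x'|^2$. Since $\int_{\bR^3}f(|u|^2)\,du=2\pi\int_\bR y^2f(y^2)\,dy$, we obtain
\begin{equation}\label{eq:v}
K[F]=\bE[F(\xi)(v^T\xi)^2].
\end{equation}
The subspace $W\cap U^\perp$ has codimension at most $r$ in $U^\perp$, and dimension at least $r+1$. By the Courant--Fischer theorem, the first fact gives $\lambda_{r+1}\le K[F]$ and the second gives $\lambda_{r+1}\ge K[F]$.

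For the second part put $\zeta=|x'|^2$, so that $dx'/(2\pi)$ becomes $d\zeta/2$. We have $\partial_\zeta\, g(q+k\zeta)=-\frac12Hg(q+k\zeta)$. Whenever $q(x)>0$, integration by parts yields
\[
\frac12\int_0^\infty HF\,g(q+k\zeta)\,d\zeta=F(x)g(q)+\int_0^\infty\partial_1F_0\;g(q+k\zeta)\,d\zeta .
\]
Multiply by $\alpha_0^{-1}w_0(x_V)|\det T|$ and integrate over $x$. Fubini's theorem applies by (G3) and \eqref{eq:K0} below.
\end{proof}

Let $K_0$ be the measure with density $(k/2\pi)|\det T|\,g(t(\tx))$. Formula \eqref{eq:v}, applied with $w_0=1$ and $F=1$, shows that $K_0$ is a probability measure. It is spherical in the \emph{standard coordinates} $y=(Tx+m_0,\sqrt k\,x')$, in which $t=|y|^2$. Under $K_0$ the density of $t$ is proportional to $t^{n/2}g(t)$. Consequently,
\begin{equation}\label{eq:K0}
K\le\frac{K_0}{\alpha_0k},\qquad K_0[f(t)]=\frac1n\,\bE[R^2f(R^2)].
\end{equation}

\section{Unconditional location and correlation matrices}\label{sec:main}

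The estimator in the next theorem receives $n,L,p,\alpha,\varepsilon$ and the observations. It receives no other information about $\mu,\Sigma,g,a$ or $w$.

\begin{theorem}\label{T:main}
For each $p\ge1$ there are a constant $c_p$ and a randomised algorithm with the following property. Let $X$ be elliptical with generator $g\in\mathcal G(L,p)$. Let $B$ be an $r$-benchmark event with $n\ge3r+4$ and $\bP[B]\ge\alpha$, and let $0<\varepsilon\le1/2$. The algorithm uses at most $(nL/\alpha\varepsilon)^{c_p}$ operations and independent observations of $X$ given $B$. With probability at least $1-\varepsilon$ it returns $\hat\mu$ and $\hat\Sigma$ such that
\[
|\Sigma^{-1/2}(\hat\mu-\mu)|\le\varepsilon,\qquad (1-\varepsilon)\Sigma\preceq c\,\hat\Sigma\preceq(1+\varepsilon)\Sigma\quad\text{for some }c>0 .
\]
In particular, every entry of the correlation matrix of $X$ is recovered within $4\varepsilon$.
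\end{theorem}

The factor $c$ is unavoidable. If $B\subset\{Q(X)>1\}$, then a change of $g$ on $(0,1)$ can rescale $\Var[X]$ without affecting the observations. The exponent $c_p$ that comes out of the proof is large, and we make no attempt to reduce it.

We may assume that $r=\lfloor(n-4)/3\rfloor$. Put $M=\lceil nL/\alpha\varepsilon\rceil$. Every tuning parameter below is an integer power of $M$, with an exponent that depends only on $p$. The parameters are fixed one after another. We write $\poly$ for a positive quantity bounded by a power of $M$ whose exponent depends only on $p$ and on the parameters already fixed. The parameter $\delta$ of the first lemma is fixed last, and no quantity $\poly$ depends on it.

The proof needs three lemmas. The first allows us to standardise with the sample mean $\hat m$ and the sample covariance matrix $\hat C$.

\begin{lemma}\label{L:white}
Let $0<\delta<1$. For a sample of size polynomial in $M$ and $1/\delta$, the following holds with probability at least $1-\varepsilon/4$. The law of a new observation $\hat\xi=\hat C^{-1/2}(X-\hat m)$ given $B$ is within $\delta$, in total variation, of an aligned law with
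\[
\alpha_0\ge\alpha/2,\qquad \|T\|+\|T^{-1}\|+|m_0|\le\poly .
\]
Moreover, $T\hat\xi+m_0=(\Id+E)X_0+e$, where $\|E\|+|e|\le\delta$.
\end{lemma}

\begin{proof}
The gradient of the density of $X_0$ has $L^1$ norm $\bE[R|h(R^2)|]\le L$. So for a unit vector $v$ the density of $v^TX_0$ is bounded by $L$, and its density given $B$ is bounded by $L/\alpha$. Also $\bE_B[(v^TX_0)^2]\le1/\alpha$. Hence
\[
\frac{\alpha^2}{12L^2}\Id\preceq\Var_B[X_0]\preceq\frac1\alpha\Id,\qquad|\bE_B[X_0]|\le\alpha^{-1/2}.
\]
This bounds $T$, $T^{-1}$ and $m_0$ in Proposition~\ref{P:aligned}, and gives $\bE_B[|\xi|^{2+1/p}]\le\poly$.

Let $\delta_1>0$ be small. Apply the von Bahr--Esseen inequality \cite{vBE}, with exponent $1+1/(2p)$, to the first and second sample moments of $\xi$. A sample of size polynomial in $M/\delta_1$ gives, with the required probability,
\[
\|C^{-1/2}\hat CC^{-1/2}-\Id\|\le\delta_1,\qquad|C^{-1/2}(\hat m-m)|\le\delta_1 .
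\]
Use the polar decomposition $C^{-1/2}\hat C^{1/2}=O_1S_1$. Then $O_1^T\xi=S_1\hat\xi+e_0$, with $\|S_1-\Id\|\le\delta_1$ and $|e_0|\le\delta_1$. The conditional law of $O_1^T\xi$ is aligned, say with data $V_1,T_1,m_0$.

The probability $\bP[B|X]$ is a function of the projection of $\hat\xi$ onto $V=S_1V_1$. Gram--Schmidt orthogonalisation gives an orthogonal $O_2$ with $O_2V=V_1$ and $\|O_2-\Id\|\le\poly\cdot\delta_1$. For $T=T_1O_2$, the polynomial $|Tx+m_0|^2$ splits along $V\oplus V^\perp$ as in Definition~\ref{D:aligned}. Furthermore, $T\hat\xi+m_0=(\Id+E)X_0+e$ with $\|E\|+|e|\le\poly\cdot\delta_1$.

For $0\le s\le1$, the $s$-derivative of the density of $(\Id+sE)X_0+se$ has $L^1$ norm at most a constant times
\[
(\|E\|+|e|)\big(n+\bE[R^2|h(R^2)|]+\bE[R|h(R^2)|]\big).
\]
So the unconditional density of $\hat\xi$ is within $\poly\cdot\delta_1$ of $|\det T|\,g(|Tx+m_0|^2)$ in $L^1$. Multiplying both densities by the same selection function and normalising increases this distance by a factor of at most $2/\alpha$. It remains to take $\delta_1=\delta/\poly$.
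\end{proof}

From now on $K$ belongs to the aligned law of Lemma~\ref{L:white}. Since $k$ is an eigenvalue of $T^TT$, formulas \eqref{eq:v} and \eqref{eq:K0} together with (G3) give
\begin{equation}\label{eq:bounds}
k^{\pm1}\le\poly,\quad K[1]^{\pm1}\le\poly,\quad K\le\poly\cdot K_0,\quad K\big[|\tx|^{1/p}+|H|^{1+1/p}\big]\le\poly .
\end{equation}
The lower bound on $K[1]$ uses the density bound from the start of the last proof.

We call a quadratic polynomial $z$ on $\bR^{n+2}$ \emph{nearly radial} if, in the standard coordinates, $z=y^TAy+b^Ty+c$ with $A$ symmetric and
\[
\|A-\lambda\Id\|+|b|\le\varepsilon_1|\lambda|\quad\text{for some }\lambda\ne0,\qquad\varepsilon_1=\varepsilon/100 .
\]
Our task is to find such a polynomial. The second lemma says that no other quadratic polynomial predicts $t$ or $H$ well through a monotone function.

\begin{lemma}\label{L:anti}
There is $\eta=1/\poly<1$ such that, for every quadratic polynomial $z$ that is not nearly radial and all monotone $f_1,f_2\colon\bR\to\bR$,
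\[
K\big[\,|t-f_1(z)|\le\eta\ \text{ or }\ |H-f_2(z)|\le\eta\,\big]\le K[1]/4 .
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be $t$ or $H$, and let $f$ be monotone. By \eqref{eq:bounds} it suffices to make $K_0[|\Xi-f(z)|\le\eta]$ smaller than any prescribed power of $1/M$.

Under $K_0$ the density of $t$ has total variation at most $K_0[n/(2t)+|h(t)|/2]\le\poly$, so it is bounded by $\poly$. By \eqref{eq:K0}, H\"older's inequality, (G2) and (G3), we have $K_0[h(t)\in I]\le L|I|^{c_1}$, where $c_1=1/(p(2p+1))$. In both cases, therefore,
\begin{equation}\label{eq:small}
K_0[\Xi\in I]\le\poly\cdot|I|^{c_1}\qquad\text{for every interval }I .
\end{equation}
This settles the case of constant $z$.

Otherwise we may normalise $z$ so that $c=0$ and $\|A\|+|b|=1$, since $f$ is arbitrary. Let $o$ be the difference between the extreme eigenvalues of $A$. Then $o+|b|\ge\varepsilon_1/2$. If this failed, $z$ would be nearly radial, with $\lambda$ an eigenvalue of largest modulus.

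Choose $t_1=\poly\ge1$ so that the event $t\notin[1/t_1,t_1]$ has small enough probability. Given $t\in[1/t_1,t_1]$, we have
\[
z=t\,\theta^TA\theta+\sqrt t\,b^T\theta\in[-t_1,t_1],
\]
with $\theta$ uniform on the unit sphere. We claim that every interval $I$ of length $\ell\le\varepsilon_1^2/16$ satisfies
\begin{equation}\label{eq:sphere}
K_0[z\in I\,|\,t]\le\poly\cdot\ell^{1/8}.
\end{equation}

Suppose first that $o\ge\sqrt\ell$. Write the projection of $\theta$ onto the plane of two extreme eigenvectors as $\rho(\cos\phi,\sin\phi)$, and condition on everything except the uniform angle $\phi$. If $u$ is the midpoint of $I$, then $e^{2i\phi}(z-u)$ is a polynomial of degree four in $e^{i\phi}$. Its leading coefficient has modulus $t\rho^2o/4$. So $z\in I$ forces $e^{i\phi}$ to lie within $(2\ell/t\rho^2o)^{1/4}$ of one of four roots. The density of $\rho^2$ is at most $n/2$, so $\bE[\rho^{-1/2}]\le n$, and \eqref{eq:sphere} follows.

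Suppose now that $o<\sqrt\ell$. Then $|b|\ge\varepsilon_1/4$, and $z\in I$ confines $\sqrt t\,b^T\theta$ to an interval of length $\ell+t\sqrt\ell$. A coordinate of $\theta$ has density at most $\sqrt{n+2}$, and \eqref{eq:sphere} follows again.

Fix $\ell=1/\poly$ so that the bound \eqref{eq:sphere} is small enough. Take a grid of mesh at most $\ell$ in $[-t_1,t_1]$, with $O(t_1/\ell)$ points. By \eqref{eq:small}, outside a set of values of $t$ of probability $\poly\cdot\eta^{c_1}$, we have $|\Xi-f(u)|>\eta$ at every grid point $u$. For such $t$, the set $\{u\in[-t_1,t_1]:|\Xi-f(u)|\le\eta\}$ is an interval without grid points. Its length is at most $\ell$, so \eqref{eq:sphere} applies. Choosing $\eta$ small finishes the proof.
\end{proof}

We next set up a regression of $H$ on quadratic polynomials. Fix $\rho_1=\poly$ with $K[|\tx|^2>\rho_1]\le K[1]/8$, and put
\[
\omega(\tx)=\min\{1,(\rho_1+1-|\tx|^2)_+\}.
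\]
From here on, coefficients of polynomials refer to the observed coordinates $\tx$. We identify $z=\tx^TA\tx+b^T\tx+c$ with $(A,b,c)$ and use the Euclidean norm $|z|_2$, with the Frobenius norm on $A$. Thus $z(\tx)=\langle z,\Phi(\tx)\rangle$, where $\Phi=(\tx\tx^T,\tx,1)$.

Let $z_*=t$ if $h$ is non-decreasing, and $z_*=-t$ otherwise. In both cases $H$ is a non-decreasing function of $z_*$. Fix a centred ball $\mathcal B$ of radius $\poly$ that contains $z_*$. Fix also $\Theta=\poly$ such that $|z(\tx)|\le\Theta$ whenever $z\in\mathcal B$ and $\omega(\tx)>0$.

Let $\mathcal L$ be the convex set of non-decreasing $\Lambda$-Lipschitz functions $\varphi\colon\bR\to[-\Gamma,\Gamma]$. Define
\[
S_z(\varphi)=K\big[\omega\,(\varphi(z)^2-2H\varphi(z))\big],\qquad G_\varphi(z)=K\big[\omega\,(H-\varphi(z))\,\Phi\big].
\]
The third lemma adapts the progress inequality of \cite{KS,KKKS} to a score that need not be bounded or Lipschitz.

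\begin{lemma}\label{L:progress}
One can fix $\gamma,\kappa=1/\poly$ and $\Gamma,\Lambda=\poly$ so that the following holds. If $z\in\mathcal B$, $\varphi\in\mathcal L$ and $S_z(\varphi)\le\inf_{\mathcal L}S_z+\kappa$, then
\[
\langle G_\varphi(z),z_*-z\rangle\ge\gamma\,\mathbf 1\{z\text{ is not nearly radial}\}-\gamma\varepsilon/8 .
\]
\end{lemma}

\begin{proof}
Fix $\gamma\le\eta^2K[1]/2$. Using \eqref{eq:bounds}, fix $0<\eta_1\le\eta$ and $\Gamma\ge2$ such that $K[|H|\ge\Gamma-1]\le K[1]/8$ and
\[
2\Theta\eta_1K[1]+6\Theta K\big[|H|\mathbf 1\{|H|\ge\Gamma-1\}\big]\le\gamma\varepsilon/24 .
\]

We build an approximate inverse of the map $z_*\mapsto H$. For $|u|\le\Gamma-1$ let
\[
F_1(u)=\sup\big(\{-\Theta\}\cup\{z_*(\tx):\omega(\tx)>0,\ t(\tx)>0,\ H(\tx)\le u\}\big).
\]
Put $F_1=-\Theta$ to the left of this range and $F_1=\Theta$ to the right. Then $F_1$ is non-decreasing. At any point where $\omega>0$ and $|H|<\Gamma-1$, we have $F_1(u)\ge z_*$ for $u\ge H$, and $F_1(u)\le z_*$ for $u<H$. Let $F_2(u)$ be the average of $F_1$ over $[u-\eta_1,u+\eta_1]$. It is non-decreasing and $(\Theta/\eta_1)$-Lipschitz, and $F_2(\pm\Gamma)=\pm\Theta$. Finally let $F_3(u)=F_2(u)+u/\Lambda$.

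With $v=\varphi(z)$ we have
\begin{align}
\langle G_\varphi(z),z_*-z\rangle={}&K[\omega(H-v)(z_*-F_2(v))]-\Lambda^{-1}K[\omega(H-v)v]\nonumber\\
&+K[\omega(H-v)(F_3(v)-z)].\label{eq:three}
\end{align}

\emph{First term.} Consider $\Delta=(H-v)(z_*-F_2(v))$ on $\{\omega>0\}$. If $|H|<\Gamma-1$ and $|H-v|>\eta_1$, then $\Delta\ge0$. If $|H-v|\le\eta_1$, then $\Delta\ge-2\Theta\eta_1$. If $|H|\ge\Gamma-1$, then $\Delta\ge-6\Theta|H|$. Moreover, $\omega\Delta\ge\eta^2$ on the set
\[
\{\omega=1,\ |H|<\Gamma-1,\ |H-v|>\eta,\ |z_*-F_2(v)|>\eta\}.
\]
If $z$ is not nearly radial, this set has measure at least $K[1]/2$, by Lemma~\ref{L:anti} with $f_1=\pm F_2\circ\varphi$ and $f_2=\varphi$. So the first term is at least $\gamma\,\mathbf 1\{z\text{ is not nearly radial}\}-\gamma\varepsilon/24$.

\emph{Second term.} Since $|v|\le\Gamma$, we can fix $\Lambda=\poly$ so that its modulus is at most $\gamma\varepsilon/24$.

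\emph{Third term.} Put $s_0=(\Theta/\eta_1+1/\Lambda)^{-1}$. Define
\[
\psi(u)=\varphi(u)+s_0\big(u-F_3(\varphi(u))\big)\qquad\text{for }|u|\le\Theta,
\]
and extend $\psi$ by constants. The map $u\mapsto u-s_0F_3(u)$ has slopes in $[0,1-s_0/\Lambda]$. Hence $\psi$ is non-decreasing, with slopes at most $\Lambda(1-s_0/\Lambda)+s_0=\Lambda$. Also $\psi\le\Gamma-s_0F_3(\Gamma)+s_0\Theta\le\Gamma$, and likewise $\psi\ge-\Gamma$. Thus $\psi\in\mathcal L$. Comparing $\varphi$ with $\varphi+\sqrt\kappa(\psi-\varphi)\in\mathcal L$, we get
\[
-\kappa\le2\sqrt\kappa\,s_0\,K[\omega(H-v)(F_3(v)-z)]+\kappa s_0^2\,K[\omega(F_3(v)-z)^2].
\]
So the third term of \eqref{eq:three} is at least $-\poly\cdot\sqrt\kappa$. For a suitable $\kappa$ it is at least $-\gamma\varepsilon/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Standardise as in Lemma~\ref{L:white}. Call $z=(A,b,c)\in\mathcal B$ \emph{admissible} if $b\in\bR^n$ and $A=\lambda\Id+D$, where $D$ has rank at most $r$ and range contained in $\bR^n$.

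\emph{Step 1: what can be computed.} An admissible $z$ is a function of $|\tx|^2$ and of at most $r+1$ known linear forms in $x$. Let $f$ be bounded and Lipschitz, with constants $\poly$, and let $\chi$ be one of $1$, $x_i$, $x_ix_j$, $|\tx|^2$. Then Proposition~\ref{P:K} applies to $F=\omega f(z)\chi$, with
\[
\dim U\le r+3\le n-2r-1 .
\]
It expresses $K[F]$ and $K[HF]$ through expectations of known functions bounded by $\poly$. By the inequalities of Hoeffding and Weyl, a fresh sample of polynomial size estimates these numbers with error and failure probability below any prescribed power of $1/M$, provided that $\delta$ is small enough.

This lets us find $\varphi$ as required in Lemma~\ref{L:progress}. Linear interpolation on a grid of mesh $\kappa/\poly$ in $[-\Theta,\Theta]$ preserves $\mathcal L$ and changes $S_z$ by at most $\kappa/2$. On piecewise linear functions, $S_z$ is a convex quadratic function of the grid values, and $\mathcal L$ is given by linear inequalities. The coefficients have the form just described, with $f$ a hat function or a product of two hat functions. We estimate them, project the estimated quadratic part onto the positive semidefinite cone, and solve the resulting convex program to sufficient accuracy.

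We can also estimate $G_\varphi(z)$. By invariance under orthogonal maps of $x'$, it has the form $(A'\oplus\lambda'\Id_2,b',c')$ with $b'\in\bR^n$. The choices $\chi=x_ix_j,\,x_i,\,1$ give $A',b',c'$, and $\chi=|\tx|^2$ gives $\operatorname{tr}A'+2\lambda'$. Our estimate has the same block form.

\emph{Step 2: the iteration.} Let $s=1/\poly$ be a small step size, and let $J=s^{-2}$. For $\lambda\in\bR$, let $\mathcal T_\lambda$ move each eigenvalue of $A$ towards $\lambda$ by $s^2$, stopping at $\lambda$, and leave $b$ and $c$ unchanged. Let $\Pi$ be the projection onto $\mathcal B$, which is a rescaling.

Start from $z_0=0$. Given an admissible $z_j$ with $j<J$, find $\varphi_j$ as in Lemma~\ref{L:progress}. Compute an estimate $\hat G_j$ of $G_j=G_{\varphi_j}(z_j)$ with $|\hat G_j-G_j|_2\le s^3/2$. Put
\[
z_{j+1}=\Pi\,\mathcal T_{\lambda^{(j)}}(z_j+s\hat G_j),
\]
where $\lambda^{(j)}$ is the scalar by which the matrix part of $z_j+s\hat G_j$ acts on the added plane. Once $s$ is fixed, we choose $\delta\le\varepsilon_1$ and the sample sizes so that, with probability at least $1-\varepsilon/4$, all estimates made at admissible points are accurate. We work on this event.

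\emph{Step 3: the iterates remain admissible.} Let $\mathcal I$ be the linear space of quadratic polynomials that are invariant under the orthogonal group of $W\oplus\bR^2$. For \emph{fixed} $\varphi\in\mathcal L$ and $\lambda\in\bR$, each of the maps
\[
z\mapsto z+sG_\varphi(z),\qquad\mathcal T_\lambda,\qquad\Pi
\]
commutes with this group, and so sends $\mathcal I$ into itself.

Each of them is also $1$-Lipschitz. This is clear for $\Pi$. It holds for $\mathcal T_\lambda$, which is the proximal map of $s^2$ times the nuclear norm of $A-\lambda\Id$. For the first map, note that
\[
G_\varphi(z)-G_\varphi(z')=-K[\omega\,\vartheta\,\Phi\otimes\Phi](z-z'),
\]
where $\vartheta(\tx)\in[0,\Lambda]$ is a difference quotient of $\varphi$. The operator $K[\omega\,\vartheta\,\Phi\otimes\Phi]$ is positive semidefinite with norm at most $\poly$, so a small $s$ suffices.

It follows that none of the three maps increases the distance to $\mathcal I$, however $\varphi$ and $\lambda$ were chosen. Estimation errors therefore only add up. By induction,
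\[
\operatorname{dist}(z_j+s\hat G_j,\mathcal I)\le(j+1)s^4/2\le s^2/2 .
\]
Thus the matrix part $A$ of $z_j+s\hat G_j$ is within $s^2/2$ of a matrix $\lambda\Id+D$, where the range of $D$ lies in $V$. Looking at the added plane gives $|\lambda^{(j)}-\lambda|\le s^2/2$. Hence $\|A-\lambda^{(j)}\Id-D\|\le s^2$, and at most $r$ eigenvalues of $A$ are farther than $s^2$ from $\lambda^{(j)}$. All the others are moved to $\lambda^{(j)}$. The block form is preserved, so $z_{j+1}$ is admissible.

\emph{Step 4: most iterates are nearly radial.} We have $|G_j|_2\le\poly$, the map $\mathcal T_\lambda$ moves points by at most $\sqrt{n+2}\,s^2$, and $z_*\in\mathcal B$. Therefore
\[
|z_{j+1}-z_*|_2^2\le|z_j-z_*|_2^2-2s\langle G_j,z_*-z_j\rangle+\poly\cdot s^2,
\]
where $\poly$ does not depend on $s$. Summing over $j<J$ and taking $s$ small, we get
\[
\frac1J\sum_{j<J}\langle G_j,z_*-z_j\rangle\le\frac{|z_*|_2^2}{2sJ}+\poly\cdot s\le\frac{\gamma\varepsilon}8 .
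\]
By Lemma~\ref{L:progress}, at most a fraction $\varepsilon/4$ of these iterates fail to be nearly radial.

\emph{Step 5: the output.} Pick $j<J$ uniformly at random. Define $\hat\mu$ and $\hat\Sigma\succ0$ by
\[
z_j\big(\hat C^{-1/2}(x-\hat m),0\big)=\pm(x-\hat\mu)^T\hat\Sigma^{-1}(x-\hat\mu)+\text{const}.
\]
If this is impossible, or if some iterate was not admissible, return arbitrary values.

With probability at least $1-3\varepsilon/4$, all the preceding events occur and $z_j$ is nearly radial, with some $\lambda\neq0$. Divide the last display by $\lambda$ and express it in the variable $\Sigma^{-1/2}(x-\mu)$. By the last assertion of Lemma~\ref{L:white}, its matrix part is within $\varepsilon/10$ of $\Id$ and its linear part has norm at most $\varepsilon/10$. This gives both bounds of the theorem, with $c=|\lambda|$. Finally, the matrix bound implies $|c\hat\Sigma_{il}-\Sigma_{il}|\le\varepsilon\sqrt{\Sigma_{ii}\Sigma_{ll}}$. So each correlation changes by at most $2\varepsilon/(1-\varepsilon)\le4\varepsilon$.
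\end{proof}

The subspace $V$ appears only in the analysis. The algorithm never estimates the benchmarks or the function $w$, which is why the complexity of $B$ plays no role.

\section{Multivariate Student}\label{sec:t}

Let $X$ be a Student vector with $\nu$ degrees of freedom and covariance matrix $\Sigma$. Then $g(t)$ is proportional to $(\nu-2+t)^{-(\nu+n)/2}$. In this case the iteration can be replaced by one system of linear equations, and the scale is recovered as well.

For a monomial $\chi\in\{1,x_i,x_ix_j\}$, take the matrix $\bE_B[\chi(\xi)\xi\xi^T]$ and delete the rows and columns of the variables that occur in $\chi$. Let $K_\chi$ be the $(r+1)$-th largest eigenvalue of the remaining matrix.

\begin{theorem}\label{T:t}
Let $\nu>4$, and let $B$ be an $r$-benchmark event with $n\ge2r+3$. There is a unique quadratic polynomial $\tau$ such that
\begin{equation}\label{eq:lin}
\bE_B[\tau(\xi)\chi(\xi)]=K_\chi\qquad\text{for all monomials $\chi$ of degree at most two}.
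\end{equation}
It has the form $\tau(x)=\tau_0+(x-x_0)^TA(x-x_0)$ with $A\succ0$, and
\begin{gather*}
\nu=\frac1{\lambda_{r+1}(A)}-n+2,\qquad\mu=m+C^{1/2}x_0,\\
\Sigma=\frac{\tau_0}{\nu-2}\,C^{1/2}A^{-1}C^{1/2}.
\end{gather*}
If $\nu>8$ and the model is fixed, then replacing conditional moments by the moments of $N$ observations gives estimators with error $O_{\bP}(N^{-1/2})$.
\end{theorem}

\begin{proof}
Given $B$, the vector $\xi$ has a density and finite fourth moments. The Gram matrix of the monomials is therefore invertible, and \eqref{eq:lin} has exactly one solution. Since $2\le n-2r-1$, Propositions~\ref{P:aligned} and~\ref{P:K} give $K_\chi=K[\chi]$. To integrate out $x'$ in Definition~\ref{D:K}, we use
\[
\frac12\int_0^\infty g(q+k\zeta)\,d\zeta=\frac{\nu-2+q}{k(\nu+n-2)}\,g(q).
\]
This shows that the solution of \eqref{eq:lin} is
\[
\tau(x)=\frac{\nu-2+q(x)}{k(\nu+n-2)},\qquad q(x)=Q(m+C^{1/2}x).
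\]
Its minimum point is $x_0=C^{-1/2}(\mu-m)$, and $(\nu-2)A/\tau_0=C^{1/2}\Sigma^{-1}C^{1/2}$. On $W$ the matrix $A$ acts as the scalar $1/(\nu+n-2)$. As $W$ has codimension $r$ and dimension at least $r+1$, this scalar equals $\lambda_{r+1}(A)$. The three formulas follow.

These formulas are Lipschitz functions of the moments of order at most four, in a neighbourhood of the true values. For $\nu>8$ the corresponding sample moments have variance $O(1/N)$, which gives the last assertion.
\end{proof}

In the setting of \eqref{eq:JP} we have $r=1$. So for $n\ge5$ and $\nu>4$, four conditional moments on a single unknown set, for a single unknown benchmark, determine the whole Student distribution.

\section{Multivariate normal and other obstructions}\label{sec:normal}

We first show that condition (G2) and a restriction on $r$ cannot be omitted. The first part of the next proposition is a version of the observation in \cite{DGTZ}. The second part shows that non-normality alone is not enough. We denote the first basis vector by $e_1$.

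\begin{proposition}\label{P:neg}
\leavevmode
\begin{enumerate}
\item The laws $\mathcal N_n(e_1,\Id)$ and $\mathcal N_n(-e_1,\Id)$ have $1$-benchmark events of probability greater than $0.3$ on which their conditional laws coincide.
\item Fix a law of $\sigma>0$ with finitely many values, one of which is $\sigma_0$. For large $r\le n$, the vectors $\pm\sigma_0e_1+\sigma Z$ have $r$-benchmark events of probability at least $c$ on which their conditional laws are within $e^{-cr}$ in total variation. Here $c>0$ depends only on the law of $\sigma$. Hence estimating the mean requires a sample of size exponential in $r$.
\item Two Student vectors with the same $\nu>2$, covariance matrix $\Id$ and means $\pm e_1$ have $n$-benchmark events on which their conditional laws coincide. The probability of these events does not depend on $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first and third parts, let $f_\pm$ be the two densities and take $w_\pm=\min(f_+,f_-)/f_\pm$. Both conditional densities are proportional to $\min(f_+,f_-)$, whose integral is $2\bP[e_1^TX_0>1]$. In the normal case $w_\pm=\min(1,e^{\mp2x_1})$ depends only on $x_1$.

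In the second part, choose $d>0$ such that all other values of $\sigma^2$ differ from $\sigma_0^2$ by more than $2d$. Put
\[
w_\pm(x)=\min(1,e^{\mp2x_1/\sigma_0})\,\mathbf 1\Big\{\Big|\frac{x_2^2+\dots+x_r^2}{r-1}-\sigma_0^2\Big|\le d\Big\}.
\]
The component $\sigma=\sigma_0$ contributes the same measure for both signs. For large $r$ its mass exceeds $0.3\,\bP[\sigma=\sigma_0]$. By the Chernoff bound, the other components contribute mass exponentially small in $r$.
\end{proof}

The reason for (G1) is computational. Let $u$ be an unknown unit vector. Consider independent pairs $(x,\zeta)$, where $x\sim\mathcal N_n(0,\Id)$ and
\begin{equation}\label{eq:clwe}
\zeta=\sqrt n\,u^Tx+\epsilon\pmod 1,
\end{equation}
with independent noise $\epsilon\sim\mathcal N_1(0,1/(8\pi))$. Bruna, Regev, Song and Tang \cite{BRST} proved the following. If such pairs can be distinguished in polynomial time from pairs with independent uniform $\zeta$, then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time. (In their notation, \eqref{eq:clwe} has $\gamma=\sqrt{2\pi n}\ge2\sqrt n$ and $\beta=1/2$.)

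\begin{proposition}\label{P:clwe}
If Theorem~\ref{T:main} remained true without (G1), even for $r=1$ and $p=2$, then the pairs \eqref{eq:clwe} could be distinguished from uniform ones in polynomial time.
\end{proposition}

\begin{proof}
Put $\mu=u/n$, $\lambda=n^{3/2}/2$ and $c_0=\bE[\cos2\pi\epsilon]=e^{-\pi/4}<1/2$. Let $X$ have density proportional to $g(|x-\mu|^2)$, where
\[
g(t)=e^{-t/2}(1+c_0\cos2\pi\lambda t),\qquad h(t)=1+\frac{4\pi\lambda c_0\sin2\pi\lambda t}{1+c_0\cos2\pi\lambda t}.
\]
This density is within a factor $3$ of the density of $\mathcal N_n(\mu,\Id)$. So the normalisation $\bE[R^2]=n$ changes only constants, and (G3) holds with $L$ polynomial in $n$. The variable $\lambda|X-\mu|^2$ modulo $1$ has a bounded density, because the $\chi^2_n$ density is unimodal and bounded. The function $\sin/(1+c_0\cos)$ has only non-degenerate critical points. Hence (G2) holds with $p=2$.

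Let $\bP[B|X]=\min(1,e^{-1-\mu^TX})$. This is a $1$-benchmark event with $\bP[B]\ge e^{-2}/2$. Up to $O(e^{-n^2/2})$ in total variation, the law of $X$ given $B$ has density proportional to
\[
e^{-|x|^2/2}\big(1+c_0\cos2\pi\lambda|x-\mu|^2\big).
\]
We can sample from this density without knowing $u$. It is enough to keep the vector $x$ of a pair \eqref{eq:clwe} with probability
\[
\tfrac12+\tfrac12\cos2\pi\big(\zeta-\lambda|x|^2-\lambda/n^2\big),
\]
and each pair is kept with probability at least $1/4$.

Run the supposed algorithm on the retained vectors with $\varepsilon=n^{-2}$, stopping it at its time bound. Then average $\cos2\pi(\zeta-n^{3/2}\hat\mu^Tx)$ over fresh pairs. Under \eqref{eq:clwe} the algorithm gives $|n^{3/2}\hat\mu-\sqrt n\,u|=O(n^{-1/2})$ with probability tending to one, and then this cosine has mean $c_0+o(1)$. For uniform $\zeta$ its mean is zero, whatever $\hat\mu$ is.
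\end{proof}

We do not know whether Theorem~\ref{T:main} extends to $r\le cn$ for every $c<1$.

\end{document}
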